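# Minimum Amplifier Headroom for MISO and MIMO Channels with Joint Sum and Per-antenna Power Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—A transmitter with $N$ antennas is subject to a sum power constraint $P_{tot}$ and to average per-antenna constraints set by its amplifiers. Its headroom is the sum of the per-antenna limits divided by $P_{tot}$. We ask how much headroom is needed if every Gaussian channel with $r\le N$ receive antennas is to retain the capacity that it has under the sum power constraint $\eta P_{tot}$ alone, where $0<\eta\le1$. The channel is known, and an ideal switch assigns the amplifiers to the antennas once per channel. We prove that the minimum headroom is $\beta\ln r+\alpha\ln(N/r)$ up to an absolute additive constant, where $\alpha,\beta\in(0,1]$ solve $\alpha(2-e^{(1-1/\alpha)/2})^2=\eta$ and $\beta\exp(1-e^{1-1/\beta})=\eta$. For $r=1$ and for $r=N$, the lower bound and an explicit construction differ by less than one. For broadcast channels with $r$ single-antenna users, the same law holds with $\eta$ in place of $\beta$, up to an additive term of order $\ln\ln N$.**

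***Index Terms*—Sum power constraint, per-antenna power constraint, MISO, MIMO, amplifier dimensioning, lower bound.**

## I. Introduction

The capacity of a multi-antenna link depends on how freely power can be moved between the antennas. A sum power constraint allows any distribution, whereas each amplifier limits the power of one antenna. The two constraints interact when the amplifier ratings add up to more than the sum power. This surplus is paid for in hardware, so it is natural to ask how much of it is needed.

Under a sum power constraint, water-filling is optimal [2]. Under per-antenna constraints, the multiple-input single-output (MISO) channel is solved in [3], and the multiple-input multiple-output (MIMO) channel with a full-rank optimum in [4]. In [1], Cao, Oechtering, Schaefer and Skoglund solve the MISO problem with both constraints by a recursion that saturates the overloaded antennas. A closed form is given in [5], and the MIMO problem is studied in [6]–[8]. Broadcast channels with per-antenna or covariance constraints are treated in [9], [10]. All these works take the ratings as given. The effect of choosing them is examined numerically in [1, Sec. V].

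The choice of amplifiers has been considered in work on energy efficiency. Unequal ratings are proposed for massive MIMO base stations in [11], and switching between amplifiers is described in [12]. The closest mathematical result known to us is the optimal approximation of the Euclidean norm by a weighted sum of sorted coordinates [13], [14]. In our terms, it treats one receive antenna and ratings that add up to exactly $P_{tot}$, so that the sum constraint is redundant. The best guaranteed fraction of the signal-to-noise ratio (SNR) is then $1/\sum_{i\le N}(\sqrt i-\sqrt{i-1})^2\sim4/\ln N$. Harmonic profiles, which we also use, serve as a universal resource in entanglement embezzlement [15]. We know of no earlier determination of the tradeoff when both constraints are active, or for several receive antennas.

This paper determines how far the joint-constraint capacity of [1] can be improved, in the worst case over channels, by the best choice of ratings. The lower bounds use channels on which an unknown number of antennas have equal gain and the rest are blocked. The constructions cover all channels and all SNRs, and they do not require a solution of the joint-constraint MIMO problem.

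Section II gives the model, and Section III states the bounds. Section IV describes an explicit transmit strategy, and Section V evaluates the tradeoff. The longer proofs follow the conclusions.

*Notation:* Vectors and matrices are bold, $\mathbf e_i$ is a unit vector, and $\|\cdot\|_F$ is the Frobenius norm. We write $\mathcal H_n=\sum_{i\le n}1/i$, so that $\ln n<\mathcal H_n\le1+\ln n$. Integrals without limits are over $(0,1]$, and $0\ln(p/0)=0$. The variance of a random vector $X$ is $\mathbb E\|X-\mathbb EX\|^2$.

## II. System Model and Power Constraints

### A. System Model

The channel is $\mathbf y=\mathbf{Hx}+\mathbf z$, where $\mathbf H\in\mathbb C^{r\times N}$ is known at both ends and $\mathbf z\sim\mathcal{CN}(\mathbf 0,\mathbf I)$. A Gaussian input with covariance $\mathbf Q$ achieves the rate

$$f(\mathbf Q)=\ln\det(\mathbf I+\mathbf{HQH}^H).$$

The rate depends on the channel only through $\mathbf H^H\mathbf H$, so we assume $1\le r\le N$. Since $\mathbf H$ will range over all matrices, we normalize $P_{tot}=1$.

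### B. Power Constraints

*1) Sum Power Constraint:* For $0<\eta\le1$, let $\mathcal S_1(\eta)=\{\mathbf Q\succeq0:\operatorname{tr}\mathbf Q\le\eta\}$.

*2) Per-antenna Power Constraints:* A *bank* is a list $\mathbf c$ of ratings $c_1\ge\dots\ge c_N\ge0$, chosen before the channel is known. Its *headroom* is $|\mathbf c|=\sum_ic_i$. Once $\mathbf H$ is known, a lossless switch connects one amplifier to each antenna, and this assignment is kept for the whole transmission. A power vector $\mathbf p$ *fits* $\mathbf c$ if its $j$th largest entry is at most $c_j$ for every $j$.

Lists of other lengths may also be used as banks, by padding with zeros or keeping the $N$ largest entries. In particular, if $\mathbf p'$ fits $\mathbf c'$ and $\mathbf p''$ fits $\mathbf c''$, then their entrywise maximum fits the concatenated bank. Its headroom is at most $|\mathbf c'|+|\mathbf c''|$.

*3) Joint Constraints:* The feasible set is

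$$\mathcal S_3(\mathbf c)=\{\mathbf Q\succeq0:\operatorname{tr}\mathbf Q\le1,\ (Q_{11},\dots,Q_{NN})\text{ fits }\mathbf c\}.$$

This is the union, over all assignments, of the feasible sets of [1].

## III. Problem Formulations and Solutions

### A. Review of Known Results

Following the numbering of [1], let $R^{(1)}(\mathbf H,\eta)$ and $R^{(3)}(\mathbf H,\mathbf c)$ be the maxima of $f$ over $\mathcal S_1(\eta)$ and $\mathcal S_3(\mathbf c)$.

*1) Sum Power Constraint:* For $\mathbf H\ne\mathbf 0$, the water-filling solution [2] has trace $\eta$ and equals

$$\mathbf Q=\nu\mathbf U\boldsymbol\Lambda\mathbf U^H,\qquad \boldsymbol\Lambda=\operatorname{diag}\{1-1/(\nu g_j)\}.\tag{1}$$

Here $\nu$ is the water level, the $g_j$ are the eigenvalues of $\mathbf H^H\mathbf H$ that exceed $1/\nu$, and $\mathbf U$ contains their orthonormal eigenvectors. For $\mathbf H=\mathbf h^H$, the resulting SNR is $\eta\|\mathbf h\|^2$.

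*2) Joint Constraints:* For $\mathbf H=\mathbf h^H$ and antenna powers $p_i$, the largest SNR is

$$\Big(\sum_i|h_i|\sqrt{p_i}\Big)^2,\tag{2}$$

and phase-matched beamforming attains it [1], [3].

### B. Minimum Headroom for Point-to-Point Channels

*1) Problem Formulation:* We define $\rho(N,r,\eta)$ as the infimum of $|\mathbf c|$ over the banks that satisfy

$$R^{(3)}(\mathbf H,\mathbf c)\ge R^{(1)}(\mathbf H,\eta)\tag{3}$$

for all $\mathbf H\in\mathbb C^{r\times N}$. With such a bank, the per-antenna constraints never cost more than $10\log_{10}(1/\eta)$ dB of power.

Two benchmarks are immediate. Without a switch, the channels $\mathbf e_i^T$ force every rating to be at least $\eta$, and the minimum headroom is $\eta N$. With a switch, the bank $c_i=\eta/i$ accommodates all of $\mathcal S_1(\eta)$, so $\rho\le\eta\mathcal H_N$.

*2) The Clipped Profile:* For $\kappa\in(0,1]$, put

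$$t=e^{1-1/\kappa},\qquad \phi_\kappa(s)=\frac{\kappa}{\max(s,t)},\quad 0<s\le1.$$

Then $\int\phi_\kappa=\kappa+\kappa\ln(1/t)=1$. This is the continuous version of the allocation in [1, Theorem 1] for equal gains and ratings $\kappa/s$. The small amplifiers are saturated, and the others share the remaining power equally. Define

$$A(\kappa)=\Big(\int\sqrt{\phi_\kappa}\Big)^2=\kappa(2-\sqrt t)^2,\qquad B(\kappa)=\exp\int\ln\phi_\kappa=\kappa e^{1-t}.\tag{4}$$

Let $u(x)$ be $\sqrt x$ or $\ln x$, and let $w(s)=u'(\phi_\kappa(s))-u'(\kappa/t)$. The function $w$ is zero on $(0,t]$ and positive on $(t,1]$. For every $g\ge0$ with $\int g\le1$, concavity gives

$$\int u(g)-\int u(\phi_\kappa)\le\int u'(\phi_\kappa)(g-\phi_\kappa)\le\int w(s)\Big(g(s)-\frac\kappa s\Big)ds.\tag{5}$$

The first inequality is strict unless $g=\phi_\kappa$ almost everywhere. Taking $g=\phi_{\kappa'}$ with $\kappa'<\kappa$ shows that $A$ and $B$ are strictly increasing. By (4), both map $(0,1]$ continuously onto itself. We set

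$$\alpha=A^{-1}(\eta),\qquad\beta=B^{-1}(\eta).$$

By (4) and Jensen's inequality, $\kappa\le B(\kappa)\le A(\kappa)\le4\kappa$. Hence

$$\eta/4\le\alpha\le\beta\le\eta,\tag{6}$$

and all these inequalities are strict for $\eta<1$.

*3) Lower Bounds:* The *$k$-flat channel* has a single nonzero row, which consists of $k$ ones followed by zeros. A *$k$-parallel channel* has the block $\sqrt\gamma\,\mathbf I_k$, $\gamma>0$, in its upper left corner and zeros elsewhere.

**Proposition 1.** *(a) If (3) holds on the $k$-flat channels for all $k\le N$, then*

$$|\mathbf c|\ge\alpha\mathcal H_N\quad\text{and}\quad\sum_{i>r}c_i\ge\alpha(\mathcal H_N-\mathcal H_r)-2.$$

*(b) If (3) holds on all $k$-parallel channels with $k\le r$, then $\sum_{i\le r}c_i\ge\beta\mathcal H_r$.*

*Proof:* See Appendix A. Inequality (5) turns each value of $k$ into a linear constraint on the bank, and these constraints are summed. ∎

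*4) Tools for the Constructions:* The *harmonic bank* of length $n$ with parameter $\kappa$ is

$$c_1=1,\qquad c_i=\kappa\ln\frac{i}{i-1}\quad(2\le i\le n).\tag{7}$$

Its headroom is $1+\kappa\ln n$.

**Lemma 1.** *Let $z_1\ge\dots\ge z_n\ge z_{n+1}=0$ have sum $\zeta\le1$, and put*

$$p_i=\sum_{k=i}^nk(z_k-z_{k+1})\int_{(i-1)/k}^{i/k}\phi_\kappa(s)\,ds.\tag{8}$$

*Then $\sum_ip_i=\zeta$ and $\kappa z_i\le p_i\le c_i$, with $c_i$ as in (7). Moreover,*

$$\sum_i\sqrt{z_ip_i}\ge\zeta\sqrt{A(\kappa)},\qquad\sum_iz_i\ln\frac{p_i}{z_i}\ge\zeta\ln B(\kappa).\tag{9}$$

*Proof:* First let $\mathbf z$ have $k$ entries equal to $1/k$ and all others zero. The claims on $\sum_ip_i$ and $p_i$ follow from $\int\phi_\kappa=1$ and $\kappa\le\phi_\kappa(s)\le\kappa/s$. Jensen's inequality on each interval of length $1/k$ gives (9).

A general $\mathbf z$ is the combination of these vectors with weights $k(z_k-z_{k+1})\ge0$. The weights sum to $\zeta$, and (8) is linear in $\mathbf z$. Both left sides in (9) are jointly concave and positively homogeneous in $(\mathbf z,\mathbf p)$, and hence superadditive. All claims therefore pass to the combination. ∎

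The next lemma controls the MIMO rate when the antenna amplitudes are rescaled. For the solution (1), put $q_i=Q_{ii}$ and $\mathbf v_i=\boldsymbol\Lambda^{1/2}\mathbf U^H\mathbf e_i$. Then

$$\|\mathbf v_i\|^2=q_i/\nu,\qquad\sum_i\mathbf v_i\mathbf v_i^H=\boldsymbol\Lambda\preceq\mathbf I,\qquad\operatorname{tr}\boldsymbol\Lambda\le r.\tag{10}$$

**Lemma 2.** *Let $\mathbf Q$ be given by (1), let $\mathbf D=\operatorname{diag}\{d_i\}$ with $d_i>0$, and put $\mathbf M(\mathbf d)=\mathbf I-\boldsymbol\Lambda+\sum_id_i\mathbf v_i\mathbf v_i^H$. Then*

$$f(\mathbf{DQD})-f(\mathbf Q)\ge2\ln\det\mathbf M(\mathbf d)\ge\frac1\nu\sum_iq_i\ln d_i^2.$$

*Proof:* See Appendix B. ∎

The third lemma serves many weakly loaded antennas at the smaller coefficient $\alpha$. It chooses the scale factors so that their effects nearly cancel at the receiver.

**Lemma 3.** *For every integer $1\le m<N$ there is a bank $\mathbf c'$, depending only on $(N,m,\eta)$, with $|\mathbf c'|\le\alpha\ln(N/m)+17$ and the following property. For $m<i\le N$, let $0\le q_i\le\eta/m$ with $\sum_iq_i\le\eta$, let $\ell_i\in\mathbb R$, and let $\mathbf X_i$ be complex matrices of a common size. Then there are $d_i\ge1/2$ such that*

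*(a) $(q_id_i^2)_i$ fits $\mathbf c'$, and $\sum_iq_id_i^2\le\sum_iq_i/\eta$;*

*(b) $\sum_i\ell_i(d_i-1)=0$;*

*(c) $\big\|\sum_i(d_i-1)\mathbf X_i\big\|_F^2\le8(1/\eta-1)\sum_i\|\mathbf X_i\|_F^2$.*

*Proof:* See Appendix C. Random scale factors derived from $\phi_\alpha$ are rounded to deterministic ones while two linear constraints are preserved exactly. ∎

*5) Minimum Headroom:* We begin with the two extreme numbers of receive antennas.

**Theorem 1.** *For all $N\ge1$ and $0<\eta\le1$,*

$$\alpha\mathcal H_N\le\rho(N,1,\eta)\le1+\alpha\ln N,\qquad\beta\mathcal H_N\le\rho(N,N,\eta)\le1+\beta\ln N.$$

*The last upper bound holds for every $r$.*

*Proof:* The lower bounds are in Proposition 1. For the upper bounds we may assume $\mathbf H\ne\mathbf 0$.

For $r=1$, use (7) with $\kappa=\alpha$. Order the antennas by decreasing gain, and apply Lemma 1 to $z_i=|h_i|^2/\|\mathbf h\|^2$. By (2) and (9), the SNR is at least $A(\alpha)\|\mathbf h\|^2=\eta\|\mathbf h\|^2$.

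For general $r$, use (7) with $\kappa=\beta$. Order the antennas by decreasing water-filling power $q_i$, and apply Lemma 1 to $z_i=q_i/\eta$. Since $B(\beta)=\eta$, (9) gives $\sum_iq_i\ln(p_i/q_i)\ge0$. Put $d_i=\sqrt{p_i/q_i}$, with $d_i=1$ when $q_i=0$. Then $\mathbf{DQD}\in\mathcal S_3(\mathbf c)$, and Lemma 2 gives $f(\mathbf{DQD})\ge f(\mathbf Q)$. ∎

**Corollary 1.** *In the MISO problem of [1], let the per-antenna limits be arbitrary, with sum $\rho_0P_{tot}$ and $0<\rho_0\le\mathcal H_N$. On some $k$-flat channel, every assignment and every feasible strategy has an SNR of at most $A(\rho_0/\mathcal H_N)$ times the optimal SNR under the sum power constraint $P_{tot}$ alone.*

*Proof:* Let $\eta$ be the smallest of the $N$ optimal SNR ratios. Proposition 1(a) gives $A^{-1}(\eta)\le\rho_0/\mathcal H_N$. ∎

**Remark 1.** If $r=1$ and the order of the gains is known at design time, no switch is needed. The first pair of bounds in Theorem 1 then holds for fixed wiring, because the flat channels respect that order.

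The main result covers every number of receive antennas.

**Theorem 2.** *For all $1\le r\le N$ and $0<\eta\le1$,*

$$-2\le\rho(N,r,\eta)-\Big(\beta\ln r+\alpha\ln\frac Nr\Big)\le22.$$

*Proof:* Adding the bounds on $\sum_{i\le r}c_i$ and $\sum_{i>r}c_i$ in Proposition 1 gives $\rho\ge(\beta-\alpha)\mathcal H_r+\alpha\mathcal H_N-2$. By (6), this implies the lower bound. The upper bound is proved in Appendix D. About $32r/\eta$ antennas are served by Lemma 1, and the remaining ones by Lemma 3. ∎

### C. Minimum Headroom for Broadcast Channels

Now let the rows of $\mathbf H$ belong to $r$ single-antenna users with private messages. We require, for every $\mathbf H$, that each rate tuple achievable with sum power $\eta$ be achievable under the joint constraints with some assignment. Let $\rho_{BC}(N,r,\eta)$ be the infimum of the headroom over such banks.

**Theorem 3.** *For all $1\le r\le N$ and $0<\eta\le1$,*

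$$-2\le\rho_{BC}(N,r,\eta)-\Big(\eta\ln r+\alpha\ln\frac Nr\Big)\le3\ln(1+\ln N)+39.$$

*Moreover, $\rho_{BC}(N,N,\eta)=\eta\mathcal H_N$.*

*Proof:* See Appendix E. The construction is a linear precoder that leaves all received signals unchanged. ∎

**Remark 2.** The constants 22 and 39 are not optimized, and they exceed $\mathcal H_N$ for arrays of practical size. The upper bounds in Theorems 2 and 3 thus identify the growth law. For moderate $N$, Theorem 1 and the bank $\eta/i$ are the useful constructions.

## IV. Algorithm for the Transmit Strategy

Algorithm 1 collects the construction of Theorem 1. After water-filling, it needs one sorting step and one diagonal scaling. For $r=1$, Steps 4 and 5 may be replaced by the recursion of [1], which is optimal for the chosen assignment.

**Algorithm 1:** *Bank and transmit strategy satisfying (3)*

1. At design time, set $\kappa=\alpha$ if $r=1$ and $\kappa=\beta$ otherwise. Install the bank (7) with $n=N$.
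2. Given $\mathbf H\neq\mathbf 0$, compute the water-filling covariance $\mathbf Q$ for sum power $\eta$.
3. Label the antennas so that $q_1\ge\dots\ge q_N$, and connect amplifier $i$ to antenna $i$.
4. Compute $\mathbf p$ from (8) with $z_i=q_i/\eta$.
5. Transmit with covariance $\mathbf{DQD}$, where $d_i=\sqrt{p_i/q_i}$ if $q_i>0$ and $d_i=1$ otherwise.

## V. Numerical Examples

Let the headroom be $\kappa\ln N$, with $\kappa$ fixed and $N\to\infty$. By Theorems 1 and 3, the best guaranteed $\eta$ tends to $A(\kappa)$ for MISO channels, to $B(\kappa)$ for $N\times N$ channels, and to $\kappa$ for broadcast channels with $N$ users. The table lists the corresponding losses.

| $\kappa$ | MISO | MIMO, $r=N$ | Broadcast, $r=N$ |
|---|---|---|---|
| 1 | 0 dB | 0 dB | 0 dB |
| 3/4 | 0.01 dB | 0.02 dB | 1.25 dB |
| 1/2 | 0.13 dB | 0.27 dB | 3.01 dB |
| 1/3 | 0.52 dB | 1.02 dB | 4.77 dB |
| 1/4 | 1.03 dB | 1.89 dB | 6.02 dB |

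As a finite example, take a MISO system with $N=1024$. Operation without loss requires a headroom of exactly $\mathcal H_N\approx7.51$. For $\eta=A(1/2)\approx0.971$, a loss of 0.13 dB, the minimum lies between 3.75 and 4.47. Equal ratings would need a headroom of about 994 for the same guarantee.

## VI. Conclusions

For a transmitter with channel knowledge and an ideal amplifier switch, we determined the headroom needed for a prescribed worst-case power loss, up to an absolute constant. Roughly speaking, the $i$th largest rating behaves like $\beta/i$ up to the number of receive antennas and like $\alpha/i$ beyond it. For broadcast channels, $\eta$ replaces $\beta$, and whether the $\ln\ln N$ term can be removed remains open.

## Appendix

### A. Proof of Proposition 1

The $i$th largest antenna power never exceeds $1/i$. We may therefore replace $c_i$ by $\min(c_i,1/i)$ without changing $\mathcal S_3(\mathbf c)$. The function $c(x)=c_{\lceil x\rceil}$ on $(0,N]$ is then nonincreasing, and $c(x)\le1/x$.

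Fix $k$. For a feasible covariance, let $p_1\ge\dots\ge p_k$ be the sorted powers of the first $k$ antennas, and put $g(s)=kp_{\lceil ks\rceil}$. Then

$$\int g\le1,\qquad g(s)\le kc(ks).$$

On the $k$-flat channel, (2) bounds the SNR by $k(\int\sqrt g)^2$, while (3) requires an SNR of $k\eta$. Hence some feasible $g$ satisfies

$$\int\sqrt g\ge\sqrt\eta=\int\sqrt{\phi_\alpha}.$$

On a $k$-parallel channel, (3) and Hadamard's inequality give feasible powers with $\prod_{i\le k}(1/\gamma+p_i)\ge(1/\gamma+\eta/k)^k$. Let $\gamma\to\infty$. By compactness, some feasible $g$ satisfies

$$\int\ln g\ge\ln\eta=\int\ln\phi_\beta.$$

Take $(u,\kappa)=(\sqrt{\cdot},\alpha)$ in the first case and $(u,\kappa)=(\ln,\beta)$ in the second. In both cases, (5) yields

$$k\int w(s)c(ks)\,ds\ge\kappa\int\frac{w(s)}s\,ds.$$

For $\eta<1$, let $S\in(0,1]$ have density proportional to $w(s)/s$. Its law does not depend on $k$, and

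$$\mathbb E[S\,c(kS)]\ge\kappa/k.\tag{11}$$

For $\eta=1$, either condition forces $g\equiv1$, so (11) holds with $S\equiv1$.

Monotonicity gives $Sc(kS)\le\int_{(k-1)S}^{kS}c(x)\,dx$. Summing (11) over $k\le n$ therefore gives $\sum_{i\le n}c_i\ge\kappa\mathcal H_n$. This proves (b) and the first part of (a).

Summing over $r<k\le N$ in the flat case gives

$$\alpha(\mathcal H_N-\mathcal H_r)\le\mathbb E\int_{rS}^Nc(x)\,dx\le\mathbb E\ln\frac1S+\sum_{i>r}c_i.$$

For $\eta=1$ the expectation on the right is zero. For $\eta<1$, $w(s)$ is proportional to $(\sqrt s-\sqrt t)_+$. The density of $S$ is thus the probability density $1/(2\sqrt s)$ times a nondecreasing function. Since $\ln(1/s)$ decreases, Chebyshev's association inequality gives

$$\mathbb E\ln\frac1S\le\int\frac{\ln(1/s)}{2\sqrt s}\,ds=2.\qquad∎$$

### B. Proof of Lemma 2

Put $\mathbf K=\mathbf U^H\mathbf{DU}$. From (1),

$$\nu\mathbf H^H\mathbf H\succeq\mathbf U(\mathbf I-\boldsymbol\Lambda)^{-1}\mathbf U^H,\qquad f(\mathbf Q)=-\ln\det(\mathbf I-\boldsymbol\Lambda).$$

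Using $\det(\mathbf I+\mathbf{XY})=\det(\mathbf I+\mathbf{YX})$, we obtain

$$\begin{aligned}f(\mathbf{DQD})&\ge\ln\det\big(\mathbf I+\boldsymbol\Lambda^{1/2}\mathbf K(\mathbf I-\boldsymbol\Lambda)^{-1}\mathbf K\boldsymbol\Lambda^{1/2}\big)\\&=f(\mathbf Q)+\ln\det(\mathbf I-\boldsymbol\Lambda+\mathbf K\boldsymbol\Lambda\mathbf K).\end{aligned}$$

Let $\mathbf X=[(\mathbf I-\boldsymbol\Lambda)^{1/2},\ \mathbf K\boldsymbol\Lambda^{1/2}]$ and $\mathbf Y=[(\mathbf I-\boldsymbol\Lambda)^{1/2},\ \boldsymbol\Lambda^{1/2}]$. Since $\mathbf{YY}^H=\mathbf I$, we have $\mathbf Y^H\mathbf Y\preceq\mathbf I$. Hence

$$\det(\mathbf I-\boldsymbol\Lambda+\mathbf K\boldsymbol\Lambda\mathbf K)=\det(\mathbf{XX}^H)\ge|\det(\mathbf{XY}^H)|^2.$$

The matrix $\mathbf{XY}^H=\mathbf I-\boldsymbol\Lambda+\mathbf K\boldsymbol\Lambda$ equals $\boldsymbol\Lambda^{-1/2}\mathbf M(\mathbf d)\boldsymbol\Lambda^{1/2}$. This proves the first inequality.

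Next, let $\mathbf a$ be a unit eigenvector of $\mathbf M(\mathbf d)$. Its eigenvalue is

$$\mathbf a^H(\mathbf I-\boldsymbol\Lambda)\mathbf a+\sum_i|\mathbf v_i^H\mathbf a|^2d_i.$$

By (10), this is a convex combination of $1,d_1,\dots,d_N$. Its logarithm is therefore at least $\sum_i|\mathbf v_i^H\mathbf a|^2\ln d_i$. Summing over an orthonormal eigenbasis gives $\ln\det\mathbf M(\mathbf d)\ge\sum_i(q_i/\nu)\ln d_i$. ∎

### C. Proof of Lemma 3

We use rounding along linear dependencies, in the manner of [16], [17], together with a variance potential.

**Lemma 4.** *Let $Z$ be a random variable with values in an interval $J$. For finitely many $i$, let $F_i$ and $G_i$ be bounded measurable maps from $J$ to a common finite-dimensional Euclidean space and to $\mathbb R^2$, respectively. Then there are $J$-valued random variables $Z_i$, all but at most two of them constant, such that $\sum_i\mathbb EG_i(Z_i)=\sum_i\mathbb EG_i(Z)$ and*

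$$\Big\|\sum_i\big(\mathbb EF_i(Z_i)-\mathbb EF_i(Z)\big)\Big\|^2\le3\sum_i\operatorname{Var}F_i(Z).$$

*Proof:* The mean of a bounded finite-dimensional random vector lies in the convex hull of its range. Hence there are finitely supported laws $\mu_i$ on $J$ under which $(F_i,\|F_i\|^2,G_i)$ has the same mean as under the law of $Z$. Define

$$\Psi=\Big\|\sum_i\big(\mathbb E_{\mu_i}F_i-\mathbb EF_i(Z)\big)\Big\|^2+3\sum_i\operatorname{Var}_{\mu_i}F_i.$$

Initially, $\Psi=3\sum_i\operatorname{Var}F_i(Z)$.

Suppose that three of the laws each have two distinct atoms $x_i,y_i$. Choose three real numbers $a_i$, not all zero, with $\sum_ia_i(G_i(x_i)-G_i(y_i))=\mathbf 0$. Replace these laws by $\mu_i+sa_i(\delta_{x_i}-\delta_{y_i})$. They remain probability laws for $s$ in a compact interval around zero, and $\sum_i\mathbb E_{\mu_i}G_i$ does not change.

With $\mathbf w_i=a_i(F_i(x_i)-F_i(y_i))$, the potential $\Psi$ is a polynomial of degree at most two in $s$. Its coefficient of $s^2$ is

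$$\Big\|\sum_i\mathbf w_i\Big\|^2-3\sum_i\|\mathbf w_i\|^2\le0.$$

Thus $\Psi$ is concave in $s$, and at one endpoint it is no larger than at $s=0$. Moving to that endpoint removes an atom. After finitely many steps, at most two laws are not point masses, and $\Psi$ has not increased. ∎

We now prove Lemma 3. Let $t=e^{1-1/\alpha}$, let $\xi$ be uniform on $(0,1]$, and put $Z=\sqrt{\phi_\alpha(\xi)/\eta}$. By the definition of $\alpha$,

$$\mathbb EZ=1,\qquad\mathbb EZ^2=\frac1\eta,\qquad\Pr(Z^2>x)\le\frac{\alpha}{\eta x}\quad(x>0).$$

The values of $Z$ lie in $J=[\sqrt{\alpha/\eta},\sqrt{\alpha/(t\eta)}]$, and $J\subset[1/2,\infty)$ by (6). Since $\sum_iq_i\le\eta$, for every $l\ge1$ we have

$$\sum_i\Pr(q_iZ^2>\alpha l^{-4})\le l^4.\tag{12}$$

Put $\sigma^2=(1/\eta-1)\sum_i\|\mathbf X_i\|_F^2$, and define

$$G_i(x)=(q_ix^2,\ \ell_ix),\qquad F_i(x)=\Big(\frac{(x-1)\mathbf X_i}{\sigma},\ \big(l^{-3}\,\mathbb 1[q_ix^2>\alpha l^{-4}]\big)_{l=1}^N\Big).$$

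If $\sigma=0$, we omit the first component of $F_i$. In that case (c) is automatic, because either $J=\{1\}$ or all $\mathbf X_i$ vanish. By (12),

$$\sum_i\operatorname{Var}F_i(Z)\le1+\sum_{l\ge1}l^{-2}<\frac83.$$

Apply Lemma 4, and put $d_i=\mathbb EZ_i\in J$. The identity for the $G_i$ gives (b). Since $d_i^2\le\mathbb EZ_i^2$, it also gives $\sum_iq_id_i^2\le\sum_iq_i/\eta\le1$. The first component of the $F_i$ gives (c).

It remains to find the bank. By the other components and (12), the number of indices with $q_id_i^2>\alpha l^{-4}$ is at most

$$l^4+\sqrt8\,l^3+2<(l+1)^4,\qquad1\le l\le N.$$

The term 2 accounts for the nonconstant $Z_i$.

Let $p_{(j)}$ be the $j$th largest of the numbers $q_id_i^2$. We always have $p_{(j)}\le1/j$ and $p_{(j)}\le\alpha/(tm)$. For $j\ge13^4$, the choice $l=\lfloor j^{1/4}\rfloor-1$ also gives

$$p_{(j)}\le\frac\alpha j\big(1-2j^{-1/4}\big)^{-4}\le\frac\alpha j+13j^{-5/4}.$$

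Here we used $(1-2x)^{-4}\le1+13x$ on $[0,1/13]$, which follows from convexity and $(13/11)^4<2$. The powers therefore fit the bank

$$c_j'=\frac{\alpha}{\max(j,tm)}+\min\big(j^{-1},13j^{-5/4}\big),\qquad1\le j\le N.$$

The first terms sum to at most

$$\int_0^N\frac{\alpha\,dx}{\max(x,tm)}=1+\alpha\ln\frac Nm.$$

The second terms sum to at most $1+4\ln13+4<16$. ∎

### D. Proof of the Upper Bound in Theorem 2

Let $m=\lceil32r/\eta\rceil\le33r/\eta$. By (6), and since $\eta\ln(33/\eta)$ increases on $(0,1]$,

$$(\beta-\alpha)\ln\frac mr\le\frac{3\eta}4\ln\frac{33}\eta<3.\tag{13}$$

If $m\ge N$, the claim follows from (13) and the bound $1+\beta\ln N$ of Theorem 1.

Assume $m<N$ and $\mathbf H\ne\mathbf 0$. Order the water-filling powers as $q_1\ge\dots\ge q_N$, and put $\tau=q_m\le\eta/m$.

*1) The first $m$ antennas:* Apply Lemma 1 with $n=m$, $\kappa=\beta$ and $z_i=(q_i-\tau)/\eta$. Call its output $\tilde{\mathbf p}$, and put $p_i=\tilde p_i+\tau/\eta$. Then

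$$\sum_{i\le m}p_i=\sum_{i\le m}\frac{q_i}\eta,\qquad p_i\ge\frac{\beta q_i}\eta\ge\frac{q_i}4.$$

These powers fit the harmonic bank with $1/m$ added to each rating, which has headroom $2+\beta\ln m$. Since $q_i=\eta z_i+\tau$, the log-sum inequality and (9) give

$$\sum_{i\le m}q_i\ln\frac{p_i}{q_i}\ge\eta\sum_{i\le m}z_i\ln\frac{\tilde p_i}{\eta z_i}+m\tau\ln\frac1\eta\ge m\tau\ln\frac1\eta.$$

For $i\le m$, put $d_i=\sqrt{p_i/q_i}\ge1/2$, with $d_i=1$ if $q_i=0$. Let $\mathbf M_0=\mathbf M(d_1,\dots,d_m,1,\dots,1)$. Lemma 2 gives

$$2\ln\det\mathbf M_0\ge\frac{m\tau}\nu\ln\frac1\eta.\tag{14}$$

*2) The remaining antennas:* Choose $d_i$ for $i>m$ by Lemma 3, with $\mathbf X_i=\mathbf v_i\mathbf v_i^H$ and $\ell_i=\mathbf v_i^H\mathbf M_0^{-1}\mathbf v_i$. By (10),

$$\sum_{i>m}\|\mathbf X_i\|_F^2=\sum_{i>m}(q_i/\nu)^2\le\frac{\tau r}\nu.$$

The matrix $\boldsymbol\Delta=\mathbf M(\mathbf d)-\mathbf M_0$ therefore satisfies

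$$\operatorname{tr}(\mathbf M_0^{-1}\boldsymbol\Delta)=0,\qquad\|\boldsymbol\Delta\|_F^2\le\frac{8(1-\eta)\tau r}{\eta\nu}.\tag{15}$$

*3) The rate:* All $d_i$ are at least $1/2$, so $\mathbf M_s=\mathbf M_0+s\boldsymbol\Delta\succeq\mathbf I/2$ for $0\le s\le1$. By (15), the function $\ln\det\mathbf M_s$ has derivative zero at $s=0$. Its second derivative is

$$-\|\mathbf M_s^{-1/2}\boldsymbol\Delta\mathbf M_s^{-1/2}\|_F^2\ge-4\|\boldsymbol\Delta\|_F^2.$$

Lemma 2, Taylor's theorem, (14) and (15) now give

$$f(\mathbf{DQD})-f(\mathbf Q)\ge2\ln\det\mathbf M_0-4\|\boldsymbol\Delta\|_F^2\ge\frac\tau\nu\Big(m\ln\frac1\eta-\frac{32r}\eta(1-\eta)\Big).$$

The right side is nonnegative, because $m\ge32r/\eta$ and $\ln(1/\eta)\ge1-\eta$.

*4) The constraints:* The total power is at most $\sum_iq_i/\eta=1$. The antenna powers fit the concatenation of the two banks, neither of which depends on $\mathbf H$. By (13), its headroom is at most

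$$\beta\ln m+\alpha\ln\frac Nm+19\le\beta\ln r+\alpha\ln\frac Nr+22.\qquad∎$$

### E. Proof of Theorem 3

*1) Converse:* For $k\le r$, consider the $k$-parallel channel with $\gamma=1$. Sum power $\eta$ gives each of $k$ users the rate $\ln(1+\eta/k)$. Each of them hears only one antenna, so these rates require $c_k\ge\eta/k$. Thus $\sum_{i\le r}c_i\ge\eta\mathcal H_r$. Proposition 1(a) applies when a single user is served. Adding the two bounds gives

$$\rho_{BC}\ge(\eta-\alpha)\mathcal H_r+\alpha\mathcal H_N-2,$$

which implies the lower bound. For $r=N$, the first bound alone gives $\eta\mathcal H_N$.

*2) Achievability:* The capacity region with sum power $\eta$ is the union, over $\mathbf Q\in\mathcal S_1(\eta)$, of the capacity regions under the constraint $\mathbb E[\mathbf{xx}^H]\preceq\mathbf Q$ [10]. It therefore suffices to find, for each such $\mathbf Q$, a matrix $\mathbf T$ with

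$$\mathbf{HT}=\mathbf H,\qquad\mathbf{TQT}^H\in\mathcal S_3(\mathbf c).$$

Sending $\mathbf{Tx}$ in place of $\mathbf x$ then meets the joint constraints and leaves all outputs unchanged. For the bank $c_i=\eta/i$ we can take $\mathbf T=\mathbf I$. This shows that $\rho_{BC}\le\eta\mathcal H_N$, which settles $r=N$.

Put $L=1+\ln N$ and $m=\lceil rL^3\rceil$. By (6),

$$(\eta-\alpha)\ln(m/r)\le3\ln L+1.\tag{16}$$

If $m\ge N$, the bound $\eta\mathcal H_N$ and (16) suffice. Otherwise $L^3<e^{L-1}$. This forces $L>6$, because the convex function $L-1-3\ln L$ is nonpositive at $L=1$ and at $L=6$.

Let $\boldsymbol\Pi$ be the orthogonal projector onto the range of $\mathbf H^H$. Applying $\boldsymbol\Pi$ to the input changes no output and does not increase the sum power. We may thus assume $\mathbf Q=\mathbf{VV}^H$ with $\boldsymbol\Pi\mathbf V=\mathbf V$. Order the antennas so that $q_i=Q_{ii}$ is nonincreasing, which gives $q_i\le\eta/i$.

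Put $d_i=1$ for $i\le m$. For $i>m$, use Lemma 3 with $\ell_i=q_i$ and $\mathbf X_i=\boldsymbol\Pi\mathbf e_i\mathbf e_i^T\mathbf V$. Define

$$\mathbf T=\mathbf I+(\mathbf I-\boldsymbol\Pi)(\mathbf D-\mathbf I).$$

Then $\mathbf{HT}=\mathbf H$. By orthogonality and parts (a) and (b) of Lemma 3,

$$\|\mathbf{TV}\|_F^2\le\eta+\sum_{i>m}q_i(d_i-1)^2\le\eta+\Big(\frac1\eta-1\Big)\sum_{i>m}q_i\le1.$$

For the per-antenna constraints, write $\mathbf{TV}=\mathbf{DV}-\mathbf E$ with $\mathbf E=\sum_{i>m}(d_i-1)\mathbf X_i$. The squared row norms of $\mathbf{DV}$ fit the concatenation $\mathbf c^0$ of $(\eta/i)_{i\le m}$ and $\mathbf c'$, and

$$|\mathbf c^0|\le\eta\ln m+\alpha\ln(N/m)+18\le L+17.$$

Since $\sum_{i>m}\|\mathbf X_i\|_F^2=\sum_{i>m}\Pi_{ii}q_i\le r\eta/m$, part (c) gives $\|\mathbf E\|_F^2\le8/L^3$. The squared row norms of $\mathbf E$ thus fit the bank $c_j^1=8/(L^3j)$, and $|\mathbf c^1|\le8/L^2$.

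For $a,b\ge0$ we have $a+b\le\max\{(1+1/L)a,\ (1+L)b\}$. The squared row norms of $\mathbf{TV}$ therefore fit the concatenation of $(1+1/L)^2\mathbf c^0$ and $(1+L)^2\mathbf c^1$. This bank depends on neither $\mathbf H$ nor $\mathbf Q$. As $L>6$, its headroom is at most

$$|\mathbf c^0|+\frac{13}{6L}(L+17)+8\Big(\frac76\Big)^2<|\mathbf c^0|+20.$$

Together with (16), this proves the upper bound. ∎
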